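# Log-concave missingness attenuates the entire copula of totally positive normal measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the dependence that remains when an analysis of multi-lab data keeps only the genes that every lab detected. The measurements are taken to be jointly normal, and each is detected independently with a probability that depends on its own value. Suppose that all partial correlations are nonnegative, as in nested random effects models with positive loadings. We prove that log-concave detection curves then lower the whole copula in the supermodular order. In particular, no Pearson, Spearman or Kendall correlation can increase, however many labs are involved. For logistic curves we also bound the copula from below by an explicit Gaussian copula, which depends on the slopes of the curves but not on their intercepts. Up to sign changes, the condition on partial correlations is necessary for all logistic curves to attenuate all correlations. Finally, we show that attenuation need not survive a correction for noise: when labs have different detection curves, Spearman's corrected correlation can exceed one in the population.

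**Keywords:** inter-laboratory comparisons; non-ignorable missing data; attenuation; total positivity; supermodular order; rank correlation

## 1 Introduction

We address the problem of finding the direction and the size of the error made when dependence is computed from complete cases. The problem arises in comparisons of mRNA and protein levels, where rare molecules often escape detection and each lab has its own sensitivity.

Franks et al. (2015) model 27 yeast data sets with nested normal random effects and a logistic missingness mechanism for each experiment. Their Theorem 3 shows that censoring *one* variable of a bivariate normal pair lowers a positive Pearson correlation, provided that it lowers the variance of that variable. Their data, however, contain 58 measurements, all subject to censoring. Moreover, agreement between such measurements is often reported through ranks, or through the overlap among lists of the most abundant genes. These summaries are functions of the copula, which an inequality between second moments does not control.

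We therefore ask the following question. *For which covariance structures does censoring by many labs attenuate dependence, does it attenuate the copula itself, and by how much?*

### 1.1 Selection from a normal population

Classical selection formulas express the covariances after selection in terms of those of the directly selected variables (Lawley 1943). They are uninformative when every variable is directly selected. For hard truncation there are moment formulas (Tallis 1961), asymptotics for the correlation at high thresholds (Malevergne and Sornette 2002), and a characterization of independence (Levine et al. 2019). Karlin and Rinott (1983) study the partial correlations of totally positive normal laws.

In statistical mechanics, the covariances of a convex perturbation of such a law are known to be dominated by the normal covariances (Brascamp and Lieb 1976; Helffer and Sjöstrand 1994; Menz 2014). Bounds on Pearson correlations can be extracted from these methods, and we regard that part of our results as minor. A comparison of copulas needs more, because selection distorts each margin nonlinearly.

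Two normal vectors with equal margins are ordered in the supermodular sense when their correlations are ordered (Slepian 1962; Müller and Scarsini 2000). Ansari and Ritter (2024) lift bivariate comparisons to Markov trees, but take the bivariate comparisons as an assumption. The work closest to ours in technique concerns the noise stability inequality of Borell (1985) and its multivariate forms (Isaksson and Mossel 2012; Neeman 2013; Eldan 2015), in which the underlying law is normal. To our knowledge, the copula of a general log-concave selected normal law has not been compared with that of its parent, even for two variables.

### 1.2 Contributions of this work

For totally positive normal populations, we prove that log-concave detection lowers the copula (Theorem 1). We also prove that detection curves with bounded log-curvature cannot lower it past an explicit Gaussian copula (Theorem 2). Both results hold in every dimension and for every conditional independence graph. We then characterize the covariance matrices, and the detection curves, for which attenuation is guaranteed (Theorem 3). Lastly, we show that missing data can inflate a correlation that has been corrected for noise (Theorem 4).

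## 2 Methods

We describe one gene at a time and omit the gene index. All results concern population quantities.

### 2.1 A normal model with many detection curves

Let $X\sim\mathcal N_d(\nu,\Sigma)$, with $\Sigma$ positive definite. Write $\rho_{ij}$ for the correlations and $Q=(q_{ij})=\Sigma^{-1}$ for the precision matrix.

**2.1.1 Covariance structure.** We call $X$ *totally positive* if $q_{ij}\le0$ for all $i\ne j$. Equivalently, the partial correlation of each pair, given all other coordinates, is nonnegative.

In the model of Franks et al. (2015), the latent mRNA and protein levels $L_1,L_2$ are standard normal with correlation $\psi$. An experiment $k$ on response $l$, and a replicate $j$ of that experiment, satisfy

$$U_k=G_kL_l+E_k,\qquad X_j=U_k+\nu_j+R_j, \tag{1}$$

where the errors $E_k\sim\mathcal N(0,\xi_k)$ and $R_j\sim\mathcal N(0,\theta_j)$ are independent. Suppose that $0\le\psi<1$, that $G_k>0$, and that the variances are positive. The joint log-density of all the $L_l$, $U_k$ and $X_j$ is quadratic, and each cross term has a nonnegative coefficient. This vector is therefore totally positive, whatever the numbers of experiments and replicates.

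**2.1.2 Observation model.** Given $X$, coordinate $j$ is detected with probability $\pi_j(X_j)$, independently of the others. Each *detection curve* $\pi_j:\mathbb R\to[0,1]$ is measurable and not almost everywhere zero. The complete-case vector $X^{\rm obs}$ has density proportional to

$$\exp\{-\tfrac12(x-\nu)'Q(x-\nu)\}\prod_{j=1}^d\pi_j(x_j). \tag{2}$$

We set $\pi_j\equiv1$ for a latent variable, or for a replicate that the analysis does not require to be present. Logistic curves, probit curves and indicators of intervals are all log-concave. A logistic curve $\pi(x)=1/(1+e^{-\eta^0-\eta x})$ with slope $\eta$ satisfies

$$0\le-(\log\pi)''=\eta^2\pi(1-\pi)\le\eta^2/4. \tag{3}$$

### 2.2 Comparing dependence

A function $f$ is *supermodular* if $f(x\vee y)+f(x\wedge y)\ge f(x)+f(y)$, with maxima and minima taken coordinatewise. For a vector $V$ with continuous marginal distribution functions $F_j$, let $V^*_j=\Phi^{-1}(F_j(V_j))$ be its normal scores. We write $V\preceq W$ if

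$$\mathbb Ef(V^*)\le\mathbb Ef(W^*)\quad\text{for every bounded continuous supermodular }f.$$

This is the supermodular order between the two copulas. It passes to subvectors. It implies, for example, that the probability of ranking in the top decile of every one of a given set of coordinates is no larger for $V$ than for $W$.

## 3 Theory

This section states and interprets the results. Appendix A contains the proofs.

### 3.1 Attenuation due to missing data in many labs

**Theorem 1.** *Let $X$ be a totally positive normal vector, and let every $\pi_j$ be log-concave. Then*

$$X^{\rm obs}\preceq X.$$

*Each Pearson, Spearman and Kendall correlation of $X^{\rm obs}$ lies between zero and its complete-data value. Moreover,*

$$0\le\operatorname{Cor}\{g(X_i^{\rm obs}),h(X_j^{\rm obs})\}\le\rho_{ij} \tag{4}$$

*for all nondecreasing $g,h$ for which the correlation is defined.*

The curves need not be equal, smooth or monotone.

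The proof reveals a complete case gradually, along a conditioned Brownian motion (Föllmer 1985). Following Eldan (2015), we track the probits of conditional probabilities, and we use an identity for normal orthant probabilities from Neeman (2013). Without selection, the martingales attached to coordinates $i$ and $j$ have instantaneous correlation exactly $\rho_{ij}$. With selection, each responds to all the coordinates. The new step, in Lemmas 2 and 3, is that their instantaneous correlation is still at most $\rho_{ij}$.

### 3.2 A limit on the attenuation

**Theorem 2.** *Let $X$ be a totally positive normal vector. Suppose that each $\pi_j$ is positive and that $\log\pi_j(x)+\kappa_jx^2/2$ is convex, where $0\le\kappa_j<\infty$. Let $X^\kappa$ be normal with precision $Q+\operatorname{diag}(\kappa_1,\dots,\kappa_d)$. Then*

$$X^\kappa\preceq X^{\rm obs},$$

*and each Pearson, Spearman and Kendall correlation of $X^{\rm obs}$ is at least that of $X^\kappa$.*

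By (3), logistic curves with slopes $\eta_j$ satisfy both theorems, so that

$$X^\kappa\preceq X^{\rm obs}\preceq X,\qquad\kappa_j=\eta_j^2/4. \tag{5}$$

The copula on the left is that of $X$ conditional on one further reading of each censored coordinate, made with independent normal error of standard deviation $2/|\eta_j|$. Logistic censoring removes no more dependence than this conditioning does, even if almost all genes are missing.

Neither theorem can be improved under its hypotheses. Constant curves give equality in Theorem 1, and the curves $\pi_j(x)=e^{-\kappa_jx^2/2}$ give equality in Theorem 2.

### 3.3 Necessity of the assumptions

We say that a correlation is *attenuated* if its complete-case value lies in the closed interval between zero and its complete-data value.

**Theorem 3.**

*(a) Fix a nondegenerate normal vector $X$, and one of the Pearson, Spearman and Kendall coefficients. The following are equivalent.*

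1. *The coefficient of every pair is attenuated, for all increasing logistic curves $\pi_1,\dots,\pi_d$.*
2. *The coefficient of every pair is attenuated, for all log-concave curves $\pi_1,\dots,\pi_d$.*
3. *There are signs $s_j=\pm1$ such that $(s_1X_1,\dots,s_dX_d)$ is totally positive.*

*(b) Fix a detection curve $\pi_1$, and let $\pi_2\equiv1$. The Pearson correlation is attenuated for every nondegenerate bivariate normal law if and only if $\pi_1$ agrees almost everywhere with a log-concave function.*

Condition 3 always holds when $d=2$, so a bivariate analysis cannot reveal it. In model (1), it is supplied by the nesting of replicates within experiments.

### 3.4 Interaction with the correction for noise

Noise and missing data both attenuate a raw correlation, and Franks et al. (2015) argue that these biases point the same way. One might therefore expect a correlation corrected only for noise to remain conservative.

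Take four experiments from (1), with one replicate each. Let $X_1,X_2$ measure $L_1$, and let $X_3,X_4$ measure $L_2$. Writing $c_{ij}=\operatorname{Cov}(X_i^{\rm obs},X_j^{\rm obs})$, the correction of Spearman (1904) is

$$\psi_S=\frac{(c_{13}c_{14}c_{23}c_{24})^{1/4}}{(c_{12}c_{34})^{1/2}}.$$

Csárdi et al. (2015) apply this correction to yeast. It equals $\psi$ when nothing is missing.

**Theorem 4.** *Let $0<\psi<1$ and $G_k>0$.*

*(a) If the two experiments on each response share their parameters and a log-concave detection curve, then $\psi_S\le\psi$.*

*(b) Suppose that all four experiments share their normal parameters, that $\pi_1=\pi_3$ is logistic with nonzero slope, and that $\pi_2,\pi_4$ are constant. Then $\psi_S>1$ for all $\psi$ sufficiently close to one.*

## 4 Results

### 4.1 Bounds for a pair of replicates

Consider two replicates with correlation $\rho\ge0$, standard deviations $\sigma_1,\sigma_2$, and logistic slopes $\eta_1,\eta_2$. Theorems 1 and 2 give

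$$\frac{\rho}{\prod_{j=1}^2\{1+(1-\rho^2)\eta_j^2\sigma_j^2/4\}^{1/2}}\le r\le\rho. \tag{6}$$

Here $r$ may be the complete-case Pearson correlation. It may also be $2\sin(\pi r_S/6)$ or $\sin(\pi r_K/2)$, where $r_S$ and $r_K$ are the complete-case Spearman and Kendall coefficients.

The left side of (6) increases with $\rho$, so the inequalities can be inverted. As an illustration, suppose that $r=0.5$. If both $|\eta_j|\sigma_j\le1$, then $0.5\le\rho\le\sqrt{21}-4\approx0.58$. If both $|\eta_j|\sigma_j\le2$, then $0.5\le\rho\le\sqrt3-1\approx0.73$.

### 4.2 Bounds for the latent correlation

In model (1), let experiment $k$ have logistic slope $\eta_k$, and keep the genes detected in a chosen set of replicates. Put

$$\omega_k=\sum_j\frac1{\theta_j+4/\eta_k^2},\qquad\tau_l=\sum_k\frac{G_k^2\omega_k}{1+\xi_k\omega_k}.$$

The first sum runs over the chosen replicates of experiment $k$, and the second over the experiments on response $l$. The further readings described after (5) add precision $\tau_l$ to $L_l$. Hence

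$$\frac{\psi}{\prod_{l=1}^2\{1+(1-\psi^2)\tau_l\}^{1/2}}\le\operatorname{Cor}(L_1^{\rm obs},L_2^{\rm obs})\le\psi.$$

### 4.3 Other patterns and other margins

If $\pi_j$ is logistic, so is $1-\pi_j$. Thus (5) holds for the underlying measurements within every missingness pattern.

For hard detection limits, the ordering in Theorem 1 needs only a totally positive Gaussian copula. Indeed, strictly increasing changes of scale map intervals to intervals and leave normal scores unchanged.

## 5 Discussion

We have placed the complete-case copula of a totally positive normal population between two Gaussian copulas, when detection is logistic. The upper bound holds for all log-concave curves. It thus also applies to ferromagnetic Gaussian lattice fields perturbed by convex single-site potentials such as $x^4$.

Normality cannot simply be dropped: truncation can make uncorrelated Student variables positively correlated (Levine et al. 2019). Our results also assume that detection depends on each measurement separately. They do not address sampling error, or estimators that impute the missing values.

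### 5.1 Substantive conclusions

Under the nested model (1) with log-concave detection, a complete-case correlation between mRNA and protein levels is conservative, whether it is computed from values or from ranks. For logistic curves, a bound on the standardized slopes limits how conservative it can be. No such guarantee carries over to Spearman's correction when labs differ in sensitivity. This supports the decision of Franks et al. (2015) to model noise and missingness jointly.

## A Proofs

We use four standard facts.

- **(F1)** If $Q$ is symmetric positive definite with nonpositive off-diagonal entries, then every principal submatrix of $Q$ has an entrywise nonnegative inverse (Berman and Plemmons 1994, Ch. 6).
- **(F2)** For such a $Q$, any probability density proportional to $e^{-x'Qx/2}\prod_jw_j(x_j)$, with $w_j\ge0$, is associated. That is, coordinatewise nondecreasing functions have nonnegative covariance whenever it exists (Fortuin et al. 1971; Karlin and Rinott 1980).
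- **(F3)** The convolution of a bounded log-concave function with a normal density is log-concave (Prékopa 1973).
- **(F4)** If $(Z_1,Z_2)$ is normal with correlation $\rho$, then $|\operatorname{Cor}\{g(Z_1),h(Z_2)\}|\le|\rho|$ whenever the correlation is defined (Lancaster 1957).

### A.1 Theorem 1

Increasing affine changes of the coordinates preserve the hypotheses and the conclusions. We therefore take $\nu=0$ and $\Sigma=(\rho_{ij})$. By (F1), $\rho_{ij}\ge0$. Let $e_k$ denote the unit vectors, and define

$$\langle u,v\rangle=u'Qv,\qquad\|u\|^2=\langle u,u\rangle,$$

$$K_i=\{u\in[0,\infty)^d:(Qu)_k\le0\text{ for all }k\ne i\}.$$

For $s>0$ and $w\in\mathbb R^d$, let $\mu_{s,w}$ be the law $\mathcal N_d(w,s\Sigma)$ weighted by $\Pi(x)=\prod_j\pi_j(x_j)$ and normalized.

**Lemma 1.** *Let $\pi$ be any detection curve, and put $p_\sigma(m)=\mathbb E\pi(m+\sigma\zeta)$ with $\zeta$ standard normal. The mean $b(m)$ and variance $v(m)$ of $\mathcal N(m,\sigma^2)$ weighted by $\pi$ satisfy*

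$$b=m+\sigma^2(\log p_\sigma)',\qquad b'=v/\sigma^2=1+\sigma^2(\log p_\sigma)''.$$

*If $\pi$ is log-concave, then $0<b'\le1$.*

*Proof.* Differentiate the normal density with respect to $m$ under the integral sign. The last claim follows from (F3). ∎

**Lemma 2.** *If $V\sim\mu_{s,w}$ and $c\in\mathbb R$, then $u=\operatorname{Cov}(V,\mathbf 1\{V_i>c\})$ belongs to $K_i$.*

*Proof.* By (F2), $u\ge0$. Fix $k\ne i$. Given the other coordinates, $V_k$ has the law $\mathcal N(m,s/q_{kk})$ weighted by $\pi_k$, where

$$m=w_k-\sum_{l\ne k}q_{kl}(V_l-w_l)/q_{kk}$$

is a nondecreasing function of $V$. Since $(Q(V-w))_k=q_{kk}(V_k-m)$, conditioning on the other coordinates gives

$$(Qu)_k=q_{kk}\operatorname{Cov}\big(b(m)-m,\mathbf 1\{V_i>c\}\big).$$

By Lemma 1, $b(m)-m$ is Lipschitz and nonincreasing in $m$. Hence $(Qu)_k\le0$ by (F2). ∎

**Lemma 3.** *If $i\ne j$, $u\in K_i$ and $v\in K_j$, then $\langle u,v\rangle\le\rho_{ij}\|u\|\|v\|$.*

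*Proof.* For $u\in K_i$, the vector $y=u_i\Sigma e_i-u$ has $y_i=0$ and $(Qy)_k\ge0$ for $k\ne i$. Applying (F1) to $Q$ with row and column $i$ deleted gives $y\ge0$. Thus

$$0\le u_k\le\rho_{ik}u_i\quad\text{for all }k. \tag{7}$$

In particular, $u_i>0$ unless $u=0$.

Choose unit vectors $u\in K_i$ and $v\in K_j$ that maximize $\lambda=\langle u,v\rangle$. They exist by compactness, and we may assume that $\lambda>0$. If $u+\epsilon z\in K_i$ for all small $\epsilon>0$, then $\langle u+\epsilon z,v\rangle\le\lambda\|u+\epsilon z\|$, with equality at $\epsilon=0$. Differentiating gives

$$\langle z,v-\lambda u\rangle\le0. \tag{8}$$

Let $D=\{k:u_k>0\}$, which contains $i$. Let $\partial D$ be the set of $k\notin D$ such that $q_{kl}<0$ for some $l\in D$. For $k\in\partial D$ we have $(Qu)_k<0$, so $z=\Sigma e_k\ge0$ is admissible in (8). This gives $v_k\le\lambda u_k=0$. Hence both $u$ and $v$ vanish on $\partial D$.

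Next, let $y$ equal $(Q_{DD})^{-1}e_i$ on $D$ and zero elsewhere. Then $Qy=e_i$ outside $\partial D$. Since $u>0$ on $D$ and $Qu<0$ on $\partial D$, the direction $z=-y$ is admissible. Therefore

$$0\le(Qy)'(v-\lambda u)=v_i-\lambda u_i.$$

Exchanging the roles of $u$ and $v$ gives $u_j\ge\lambda v_j$. By (7), applied to both vectors,

$$\lambda^2\le\frac{u_j}{u_i}\cdot\frac{v_i}{v_j}\le\rho_{ij}^2.\qquad∎$$

We now discretize. Let $g$ be supermodular on $\{0,\dots,n\}^d$. Indicators of lower orthants form a basis, so we can write

$$g(k)=\sum_{\mathbf r\in\{1,\dots,n+1\}^d}\gamma_{\mathbf r}\prod_i\mathbf 1\{k_i<r_i\}.$$

Let $a=(a_\alpha)$ be a real array indexed by $\alpha=(i,r)$, where $1\le i\le d$ and $1\le r\le n$. Set $a_{i,n+1}=\infty$, and define

$$H(a)=\sum_{\mathbf r}\gamma_{\mathbf r}\Phi_\Sigma(a_{1,r_1},\dots,a_{d,r_d}), \tag{9}$$

where $\Phi_\Sigma$ is the distribution function of $X$. The function $H$ is smooth and bounded.

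Call $a$ *ordered* if $a_{i,1}<\dots<a_{i,n}$ for each $i$. In that case $H(a)=\mathbb Eg(N(X;a))$, where $N_i(x;a)=\#\{r:a_{i,r}<x_i\}$.

**Lemma 4.** *Let $\alpha=(i,r)$ and $\beta=(j,r')$.*

1. *If $i=j$ and $r\ne r'$, then $\partial_\alpha\partial_\beta H=0$.*
2. *$(\partial_\alpha^2+a_\alpha\partial_\alpha)H=-\sum_{\beta:\,j\ne i}\rho_{ij}\,\partial_\alpha\partial_\beta H$.*
3. *If $i\ne j$ and $a$ is ordered, then $\partial_\alpha\partial_\beta H\ge0$.*

*Proof.* Each term of (9) involves only one threshold for each coordinate. This proves part 1.

The normal density satisfies $\sum_j\rho_{ij}\partial_j\phi_\Sigma(x)=-x_i\phi_\Sigma(x)$. Integrating over a lower orthant in the coordinates other than $i$ gives

$$(\partial_i^2+x_i\partial_i)\Phi_\Sigma=-\sum_{j\ne i}\rho_{ij}\partial_i\partial_j\Phi_\Sigma,$$

where terms with $x_j=\infty$ are absent. Summing over (9) proves part 2.

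For part 3, let $\phi_{ij}$ be the density of $(X_i,X_j)$. Differentiating (9) gives

$$\partial_\alpha\partial_\beta H=\phi_{ij}(a_\alpha,a_\beta)\,\mathbb E\Big[\sum_{\mathbf r:\,r_i=r,\,r_j=r'}\gamma_{\mathbf r}\prod_{l\ne i,j}\mathbf 1\{N_l(X;a)<r_l\}\,\Big|\,X_i=a_\alpha,\,X_j=a_\beta\Big].$$

The inner sum equals

$$g(r,r',\cdot)-g(r-1,r',\cdot)-g(r,r'-1,\cdot)+g(r-1,r'-1,\cdot),$$

where arguments $i$ and $j$ are displayed and the others are $N_l(X;a)$. This is nonnegative by supermodularity. ∎

**Proof of the ordering.** Let $F_i$ be the distribution function of $X_i^{\rm obs}$. It is continuous, and strictly increasing on the interior of the interval $\{\pi_i>0\}$. Fix an ordered array $a^0$, and put $c_{i,r}=F_i^{-1}(\Phi(a^0_{i,r}))$. These thresholds lie in that interior.

Let $(B_t)_{0\le t\le1}$ be a Brownian motion started at zero, with covariance $t\Sigma$. We work under the measure with density $\Pi(B_1)/\mathbb E\Pi(B_1)$. Then $B_1$ has the law of $X^{\rm obs}$, and its conditional law given the path up to time $t<1$ is $\mu_{1-t,B_t}$. Up to any time $t<1$ the old and new measures are equivalent. Thus $B$ remains a continuous semimartingale with quadratic covariation $t\Sigma$.

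For $\alpha=(i,r)$ and $t<1$, define

$$M_\alpha(t)=\mu_{1-t,B_t}\{x:x_i\le c_\alpha\},\qquad A_\alpha(t)=\Phi^{-1}(M_\alpha(t)).$$

Each $M_\alpha$ is a martingale with values in $(0,1)$, and is a smooth function of $(t,B_t)$. The array $A(t)$ is ordered, and $A(0)=a^0$.

Differentiation under the integral sign gives

$$\nabla_w\,\mu_{s,w}\{x_i\le c_\alpha\}=-s^{-1}Qu_\alpha,$$

where $u_\alpha\in K_i$ is the vector of Lemma 2. Evaluate it at $(s,w)=(1-t,B_t)$, and put $v_\alpha=u_\alpha/\{(1-t)\phi(A_\alpha)\}\in K_i$. Since $Q\Sigma Q=Q$, Itô's formula gives

$$dA_\alpha=\frac{dM_\alpha}{\phi(A_\alpha)}+\tfrac12A_\alpha\|v_\alpha\|^2dt,\qquad d[A_\alpha,A_\beta]=\langle v_\alpha,v_\beta\rangle\,dt.$$

By parts 1 and 2 of Lemma 4, the drift of $H(A(t))$ is

$$\frac12\sum_{\substack{\alpha=(i,r),\ \beta=(j,r')\\ i\ne j}}\partial_\alpha\partial_\beta H(A)\left[\langle v_\alpha,v_\beta\rangle-\rho_{ij}\frac{\|v_\alpha\|^2+\|v_\beta\|^2}2\right].$$

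Each derivative is nonnegative, by part 3 of Lemma 4. Each bracket is nonpositive, by Lemma 3 and the inequality between the arithmetic and geometric means. Hence $H(A(t))$ is a bounded local supermartingale on $[0,1)$, and so a supermartingale.

As $t\uparrow1$, martingale convergence gives $M_\alpha(t)\to\mathbf 1\{B_{1,i}\le c_\alpha\}$ almost surely. By (9), $H(A(t))\to g(N(B_1;c))$. Writing $Y=(X^{\rm obs})^*$, bounded convergence gives

$$\mathbb Eg(N(Y;a^0))=\mathbb Eg(N(X^{\rm obs};c))\le H(a^0)=\mathbb Eg(N(X;a^0)).$$

Now let $f$ be bounded, continuous and supermodular. On each axis, choose one point in each of the $n+1$ intervals cut out by $a^0$. Let $g$ be the restriction of $f$ to the resulting grid. Refining and extending the grid gives $\mathbb Ef(Y)\le\mathbb Ef(X)$, that is, $X^{\rm obs}\preceq X$.

**Proof of the correlation bounds.** A product of two nonincreasing functions of different coordinates is supermodular. The ordering therefore places each bivariate copula of $X^{\rm obs}$ pointwise below that of $X$. By (F2), it lies above the independence copula. The Spearman and Kendall coefficients are monotone in this pointwise order (Nelsen 2006, Sec. 5.1), which proves their bounds.

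For (4), write the two variables as nondecreasing functions $\tilde g(Y_i)$ and $\tilde h(Y_j)$. Hoeffding's covariance formula gives

$$0\le\operatorname{Cov}\{\tilde g(Y_i),\tilde h(Y_j)\}\le\operatorname{Cov}\{\tilde g(X_i),\tilde h(X_j)\}.$$

Since $Y$ and $X$ have the same margins, (F4) gives (4). The Pearson bound is a special case. ∎

### A.2 Theorem 2

Put $\tilde Q=Q+\operatorname{diag}(\kappa)$ and $V=X^{\rm obs}$. The density of $V$ is proportional to $e^{-x'\tilde Qx/2}\prod_jw_j(x_j)$, where

$$w_j(x)=\pi_j(x)\exp\{\kappa_jx^2/2+(Q\nu)_jx\}$$

is positive and log-convex, hence continuous. Rescale the coordinates so that $\tilde Q^{-1}=(\tilde\rho_{ij})$ has unit diagonal. By (F1), $\tilde\rho_{ij}\ge0$.

The curves $\pi_j$ are bounded, continuous and positive. By (2), each $V_j$ has a continuous positive density. Let $F_j$ be its distribution function. Then $T_j=\Phi^{-1}\circ F_j$ is a continuously differentiable bijection of $\mathbb R$, with $T_j'>0$. Put $Y_j=T_j(V_j)$.

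**Step 1: the residuals increase.** Fix $i$, and let $W=(V_j-\tilde\rho_{ij}V_i)_{j\ne i}$. Given $V_i=x$, the density of $W$ at $r$ is proportional to

$$e^{-r'\tilde Q_{-i}r/2}\prod_{j\ne i}w_j(r_j+\tilde\rho_{ij}x),$$

where $\tilde Q_{-i}$ omits row and column $i$. For $x'>x$, the ratio $\Lambda$ of the conditional density at $x'$ to that at $x$ is nondecreasing in $r$, by log-convexity. As in Holley (1974), association gives stochastic monotonicity: for bounded nondecreasing $\Psi$, (F2) yields

$$\mathbb E[\Psi(W)\mid V_i=x']=\mathbb E[\Psi(W)\Lambda(W)\mid V_i=x]\ge\mathbb E[\Psi(W)\mid V_i=x]. \tag{10}$$

In particular, $\operatorname{Cov}(V_i,W_j)\ge0$, which says that $\operatorname{Cov}(V_i,V_j)\ge\tilde\rho_{ij}\operatorname{Var}V_i$. Multiplying by the same inequality with $i$ and $j$ exchanged proves the Pearson bound.

**Step 2: integration by parts.** Let $h:\mathbb R^d\to\mathbb R$ be bounded, with bounded continuous first derivatives, and nondecreasing in each coordinate $j\ne i$. We claim that

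$$\mathbb E[Y_ih(Y)]\ge\mathbb E\Big[\partial_ih(Y)+\sum_{j\ne i}\tilde\rho_{ij}\frac{T_j'(V_j)}{T_i'(V_i)}\,\partial_jh(Y)\Big]. \tag{11}$$

Let $\Psi(y,r)$ be the value of $h$ at the point whose coordinate $i$ is $y$, and whose coordinate $j\ne i$ is $T_j(r_j+\tilde\rho_{ij}T_i^{-1}(y))$. Then $h(Y)=\Psi(Y_i,W)$, and $\Psi$ is nondecreasing in $r$. Put $\Gamma(y)=\mathbb E[\Psi(y,W)\mid Y_i=y]$. For $\epsilon>0$, (10) gives

$$\mathbb E\frac{\Gamma(Y_i+\epsilon)-\Gamma(Y_i)}\epsilon\ge\mathbb E\frac{\Psi(Y_i+\epsilon,W)-\Psi(Y_i,W)}\epsilon.$$

Since $Y_i$ is standard normal, the left side equals

$$\int\Gamma(y)\,\frac{\phi(y-\epsilon)-\phi(y)}\epsilon\,dy.$$

As $\Gamma$ is bounded, this converges to $\mathbb E[Y_i\Gamma(Y_i)]=\mathbb E[Y_ih(Y)]$ when $\epsilon\downarrow0$. The quotient on the right is at least $-\sup|\partial_ih|$, and converges pointwise to the integrand on the right of (11). Fatou's lemma proves the claim.

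**Step 3: interpolation.** Let $f$ be bounded, continuous and supermodular. By convolving with a narrow normal density and passing to the limit, we may assume that $f$ has bounded derivatives of all orders. Then $f_{ij}\ge0$ for $i\ne j$, where subscripts denote partial derivatives.

Let $Z\sim\mathcal N_d(0,\tilde Q^{-1})$ be independent of $Y$. As in the usual proof of Slepian's inequality, put

$$\chi(t)=\mathbb Ef(\sqrt t\,Y+\sqrt{1-t}\,Z).$$

For $0<t<1$,

$$\chi'(t)=\frac12\sum_i\mathbb E\Big[\Big(\frac{Y_i}{\sqrt t}-\frac{Z_i}{\sqrt{1-t}}\Big)f_i\Big].$$

Conditionally on $Z$, apply (11) to $h(y)=f_i(\sqrt t\,y+\sqrt{1-t}\,Z)$. Apply normal integration by parts to the terms in $Z_i$. The terms $f_{ii}$ cancel, leaving

$$\chi'(t)\ge\frac12\sum_{i<j}\tilde\rho_{ij}\,\mathbb E\Big[f_{ij}\Big(\frac{T_j'(V_j)}{T_i'(V_i)}+\frac{T_i'(V_i)}{T_j'(V_j)}-2\Big)\Big]\ge0.$$

Since $\chi$ is continuous on $[0,1]$, we get $\mathbb Ef(Z)\le\mathbb Ef(Y)$. This is $X^\kappa\preceq X^{\rm obs}$. The Spearman and Kendall bounds follow as in Section A.1. ∎

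### A.3 Theorem 3

**Part (a).** Changing the sign of a coordinate preserves log-concavity, and changes the sign of every coefficient involving that coordinate. Thus 3 implies 2, by Theorem 1. Clearly 2 implies 1.

Assume 1, and standardize $X$. Fix $i\ne j$ and a nonempty set $J$ of other indices. We first show that

$$\rho_{ij\cdot J}\ \text{ lies between }0\text{ and }\rho_{ij}, \tag{12}$$

where $\rho_{ij\cdot J}$ is the partial correlation given $X_J$. For empty $J$, the statement is trivial.

Put $z=\Sigma_{JJ}\mathbf 1$, and let $t>0$. Increasing logistic curves can be chosen to converge almost everywhere to $\mathbf 1\{x>tz_k\}$ for $k\in J$, and to $1$ for $k\notin J$. The selected laws then converge in total variation, together with their first two moments. The Spearman and Kendall coefficients are affine functions of concordance probabilities for independent copies, so they are continuous in total variation. Attenuation therefore holds for $X$ conditioned on $X_J>tz$.

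Under this conditioning, $t(X_J-tz)$ has density proportional to

$$\exp\{-\mathbf 1'y-y'\Sigma_{JJ}^{-1}y/(2t^2)\},\qquad y>0.$$

Its second moments stay bounded as $t\to\infty$, so $X_J-tz\to0$ in mean square.

Write $(X_i,X_j)'=CX_J+\varepsilon$, where $\varepsilon$ is nondegenerate normal, independent of $X_J$, and has correlation $\rho_{ij\cdot J}$. Then $(X_i,X_j)'-tCz$ converges to $\varepsilon$ in mean square, and its law converges in total variation. For normal pairs, each of the three coefficients is a strictly increasing function of the correlation and vanishes at zero. This proves (12).

Now take distinct $i,j,k$ with $\rho_{ik}\rho_{jk}\ne0$. If $\rho_{ij}\rho_{ik}\rho_{jk}\le0$, then

$$|\rho_{ij\cdot k}|\ge|\rho_{ij}-\rho_{ik}\rho_{jk}|>|\rho_{ij}|,$$

contrary to (12). Hence $\rho_{ij}\rho_{ik}\rho_{jk}>0$. In particular, having nonzero correlation is an equivalence relation.

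In each class choose an index $k$, and put $s_i=\operatorname{sign}\rho_{ik}$ for the members $i$ of that class. Then $s_is_j\rho_{ij}\ge0$ for all $i,j$. Finally, take $J$ to consist of all indices other than $i$ and $j$, so that $\rho_{ij\cdot J}=-q_{ij}/\sqrt{q_{ii}q_{jj}}$. By (12), $s_is_jq_{ij}\le0$, which is condition 3.

**Part (b).** Put $c=\operatorname{Var}X_1^{\rm obs}/\operatorname{Var}X_1$. As computed by Franks et al. (2015, Sec. A.3), the complete-case correlation is

$$\frac{\rho\sqrt c}{\sqrt{\rho^2c+1-\rho^2}}.$$

For $0<|\rho|<1$, it is attenuated exactly when $c\le1$. By Lemma 1, this holds for every normal law of $X_1$ exactly when every $p_\sigma$ is log-concave.

If $\pi_1$ is log-concave, this follows from (F3). Conversely, if every $p_\sigma$ is log-concave, then so is $\liminf_n p_{1/n}$. That function equals $\pi_1$ at every Lebesgue point of $\pi_1$. ∎

### A.4 Theorem 4

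Given $(L_1,L_2)$ and the event that the case is complete, the four measurements are independent. Each has a normal law weighted by its own detection curve. By Lemma 1, the conditional mean $m_j$ of $X_j$ is a strictly increasing Lipschitz function of the corresponding latent level. Hence

$$c_{ij}=\operatorname{Cov}(m_i,m_j),\qquad i\ne j,$$

where the covariance is taken under the complete-case law of $(L_1,L_2)$.

**Part (a).** Here $m_1=m_2$ and $m_3=m_4$. The vector (1), including its latent coordinates, is totally positive. By (4), $0\le\operatorname{Cor}(m_1,m_3)\le\psi$. Substitution into the definition gives $\psi_S=\operatorname{Cor}(m_1,m_3)$.

**Part (b).** Write $L_2=\psi L_1+\sqrt{1-\psi^2}\,\zeta$, with $\zeta$ an independent standard normal variable. The probability of a complete case given $(L_1,L_2)$ is bounded, continuous and positive. By dominated convergence, each $c_{ij}$ extends continuously to $\psi=1$.

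At $\psi=1$ we have $m_2=m_4=m$ and $m_1=m_3=b(m)$. Here $m$ is an increasing affine function of $L_1$, and $b$ is the function of Lemma 1 for the logistic curve. Therefore

$$c_{13}=\operatorname{Var}b(m),\qquad c_{24}=\operatorname{Var}m,$$

$$c_{12}=c_{34}=c_{14}=c_{23}=\operatorname{Cov}\{b(m),m\}>0.$$

It follows that

$$\lim_{\psi\uparrow1}\psi_S=\operatorname{Cor}\{b(m),m\}^{-1/2}.$$

The function $b(m)-m=\sigma^2p_\sigma'(m)/p_\sigma(m)$ never vanishes, because the logistic curve has a derivative of constant strict sign. It tends to zero at the end of the line where detection becomes certain. Hence $b$ is not affine. Since $m$ has full support among the complete cases, $\operatorname{Cor}\{b(m),m\}<1$, and the limit exceeds one. ∎
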